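# Effect of Hot-Spot Size on the Stability of Lattice Cellular Networks: An Exponential Moment Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which statistic of spatio-temporal traffic decides whether a large cellular network is stable. We study the exact interacting queues of an infinite lattice downlink with identical cells, Rayleigh fading, no noise, SIR threshold $\theta\ge1$ and any work-conserving scheduler. Independent background traffic is perturbed by hot spots, which load all cells in a disc of random radius at once. A congested disc survives for a time at least exponential in its radius. Hence, if the radius has no exponential moment, an arbitrarily small intensity of hot spots makes every base station unstable at every rate above the full-buffer rate. Conversely, let $p$ be the smallest full-buffer success probability, and let $\gamma$ be the exponential decay rate of the radius distribution. In the limit of small hot-spot intensity, the critical arrival rate is $p+\sqrt p\min\{1,\gamma\}$ up to a factor $p^{o(1)}$ as $\theta\to\infty$, whatever the batch size of the background traffic. For large $\theta$ and users with equal full-buffer success probabilities, the full-buffer criterion is exact in this limit if and only if $\gamma=0$. No mean-field approximation is used.

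## I. Introduction

### A. Motivations

Wang, Zhong, Li, Ge, Quek and Mao [1] asked how traffic that fluctuates in space and time affects the queues of a cellular network. Their measurements show hot spots that move during the day. Their model has static user clusters and independent Bernoulli arrivals, and it treats interference by a mean-field approximation. It declares a cell stable when its load is below the service rate obtained with all base stations (BSs) transmitting. We call this the *full-buffer criterion*. They also found that traffic with a larger variance can be more stable.

Two questions remain. When is the full-buffer criterion correct for the true interacting queues? If the variance does not govern stability, which statistic does?

We answer both for regular deployments at large SIR thresholds. The mechanism is as follows. A congested disc drains from its rim, where a BS sees only half of its interferers. Meanwhile the interior queues keep growing, so each layer takes a time proportional to the age of the congestion to drain. The lifetime is therefore exponential in the radius, and the relevant statistic is an exponential moment of the spatial extent of the bursts.

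### B. Related Works

For finitely many interacting queues, dominant systems [2] and recursive stability conditions [3], [4] are classical. The recursive conditions involve stationary laws that are not explicit. For Poisson networks with Bernoulli arrivals, [5] and [6] give separate sufficient and necessary conditions. Sankararaman, Baccelli and Foss [7] treat an infinite grid with independent Poisson arrivals, in which interference is proportional to queue length.

The closest work on spatially extended arrivals concerns the Poisson hail of Baccelli and Foss [8], where a job occupies a random region of servers. Foss, Konstantopoulos and Mountford [9] proved that, in dimension $d$, moments of any order above $d+1$ give stability at small intensity, while lower orders do not suffice. Baccelli, Feng and Foss [10] added wireless interference on a compact space. Our hot spots, and the question of stability at small intensity, are modeled on this work. The answer differs: in our network no polynomial moment suffices. We know of no earlier criterion of this kind for an infinite interference-coupled network.

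Three ideas are borrowed. Erosion from a boundary beyond the homogeneous threshold also underlies threshold saturation in coding [11]. Our block dynamics resemble the facilitated model of [12]. The stability proof uses multiscale renormalization in the style of [13], [14], adapted to defects whose repair time grows with their age.

### C. Contributions

The main results hold in the model of Section II and are summarized as follows.

- Hot spots whose radius has no exponential moment destabilize every BS above the full-buffer rate, at any positive intensity (Theorem 1).
- At small hot-spot intensity, the critical rate is $p+\sqrt p\min\{1,\gamma\}$ up to a factor $e^{O(\theta^{1/\alpha})}$, whereas $p=e^{-\Theta(\theta^{2/\alpha})}$. For large $\theta$ and equal full-buffer success probabilities, it exceeds the full-buffer rate exactly when $\gamma>0$ (Theorems 2 and 3).
- Above the full-buffer rate the backlog is heavy-tailed, even with Bernoulli arrivals only (Theorem 4).

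Unlike [1], we place the BSs on a lattice. Proposition 1 shows why homogeneity matters. The constants in the stability proof are very large, so that proof goes beyond the full-buffer rate only for very large $\theta$.

**Table I: Notations**

| Notation | Definition |
|---|---|
| $\alpha$, $\theta$ | Path loss exponent, SIR threshold |
| $N$ | Number of users per cell |
| $\xi$, $B$ | Background rate per user, batch size |
| $\varepsilon$, $\nu$ | Intensity and radius distribution of hot spots |
| $\gamma$ | Exponential decay rate of $\nu$ |
| $p_u$, $p$ | Full-buffer success probability of user $u$, and its minimum |
| $\xi_{\rm fb}$, $\xi_c$ | Full-buffer rate, critical rate |

Section II describes the model and Section III the traffic statistics. Section IV contains the theorems and their proofs. Section V gives examples, and Section VI concludes.

## II. System Model

### A. Network Structure

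The BSs form a planar lattice $\mathbb L$ of density $\lambda_b$, for example the hexagonal one. The BS at $x$ serves $N$ users at $x+v_1,\dots,x+v_N$, where the $v_u$ are nonzero points of the Voronoi cell of the origin. Each user has an infinite buffer. Its length at the start of slot $t$ is $Q_{x,u}(t)$, and $Q_x=\sum_uQ_{x,u}$. The network starts empty.

### B. Packet Arrival

Packets join their queues at the end of a slot. They come from two independent sources.

- *Background.* In each slot, each user independently receives a batch of $B\ge1$ packets with probability $\xi/B$, where $0<\xi<1$. The case $B=1$ is Bernoulli traffic, as in [1].
- *Hot spots.* Independently for each slot, center $x\in\mathbb L$ and radius $r\in\{1,2,\dots\}$, a Poisson number of hot spots occurs, with mean $\varepsilon\nu_r$. Each gives $r$ packets to every user of every BS within distance $r$ of $x$.

Here $\varepsilon\ge0$, and $\nu$ is a probability distribution with $\sum_rr^4\nu_r<\infty$.

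### C. Channel and Scheduling

A BS is *active* when $Q_x>0$. It then transmits one packet to a user with a nonempty queue. The user may be chosen by any rule based on the history of the queues and on independent randomization. This includes the random scheduling of active users in [1].

All BSs use the same power. The path loss exponent is $\alpha>2$, the Rayleigh fading is independent over links and slots, and there is no noise. A packet leaves if its SIR exceeds $\theta\ge1$. Given the set $\mathcal A$ of active BSs, transmissions succeed independently, and the one from $x$ to user $u$ succeeds with probability
$$
\mathbf P_s=\exp\Big(-\sum_{z\in\mathcal A\setminus\{x\}}w_u(z-x)\Big),\qquad w_u(z)=\log\Big(1+\frac{\theta|v_u|^\alpha}{|z-v_u|^\alpha}\Big).
$$
We realize a success as the event $U_x(t)\le\mathbf P_s$, where the $U_x(t)$ are i.i.d. uniform on $[0,1]$ and independent of the arrivals. Define
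$$
p_u=\exp\Big(-\sum_{z\ne0}w_u(z)\Big),\qquad p=\min_up_u,\qquad \xi_{\rm fb}=\Big(\sum_u\frac1{p_u}\Big)^{-1}\in\Big[\frac pN,\,p\Big].
$$

**Definition 1.** The network is *stable* if $\sup_{x,t}\mathbb E\,Q_x(t)<\infty$. It is *unstable* if $Q_x(t)\to\infty$ in probability for every $x$. The *critical rate* $\xi_c$ is the supremum of those $\xi$ for which the network is stable for all sufficiently small $\varepsilon>0$.

Constants $C$ depend only on $\mathbb L$, $\alpha$ and $(v_u)$. Constants $C',c'$ may also depend on $\theta,\xi,B,\nu$. We write $J=\exp(C\theta^{1/\alpha})$, with one $C$ large enough for the finitely many requirements below.

## III. Traffic Statistic

Let $n(r)=O(r^2)$ be the number of BSs within distance $r$ of a given BS, including itself.

**Lemma 1.** The number of packets arriving at a BS in one slot has mean and variance
$$
N\xi+\varepsilon N\sum_rr\,n(r)\nu_r\qquad\text{and}\qquad N\xi(B-\xi)+\varepsilon N^2\sum_rr^2n(r)\nu_r .
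$$

*Proof.* The background is a sum of $N$ independent batches. The hot-spot part is compound Poisson, with jumps $Nr$ at rate $\varepsilon n(r)\nu_r$. ∎

The statistic that governs stability is instead
$$
\gamma=\sup\Big\{s\ge0:\sum_re^{sr}\nu_r<\infty\Big\}=\liminf_{r\to\infty}\frac{-\log\nu_r}{r}\in[0,\infty].
$$
The two expressions agree by the Cauchy–Hadamard formula. Note that $\gamma$ depends on neither $\varepsilon$ nor $B$.

## IV. Performance Evaluation

### A. Success Probability

Put $\rho=\theta^{2/(\alpha-2)}$.

**Lemma 2.** We have
$$
\log\frac1{p_u}=\frac{\pi^2\lambda_b|v_u|^2}{\sin(2\pi/\alpha)}\,\theta^{2/\alpha}+O(\theta^{1/\alpha}).\tag{1}
$$
Moreover, with $H=\exp(C\theta^{1/\alpha})$, a transmission from $x$ to user $u$ satisfies the following.

(a) If all BSs within distance $d\ge1$ of $x$ are active, then $\mathbf P_s\le p_u\exp(C\theta d^{2-\alpha})$.

(b) If $x$ lies in a closed disc of radius at least $\rho$ whose BSs are all active, then $\mathbf P_s\le H\sqrt{p_u}$.

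(c) If $x$ lies on the boundary of an open disc of radius at least $\rho$ with no active BS, then $\mathbf P_s\ge\mu:=\sqrt p/H$.

*Proof.* Take $x=0$ and write $v=v_u$. Every lattice point $z\ne0$ satisfies $|z-v|\ge\max\{|v|,|z|/2\}$. Thus $w_u(z)\le C\theta|z|^{-\alpha}$, which gives (a). Also $w_u(z)=f(|z-v|)$, where
$$
f(t)=\log\big(1+\theta|v|^\alpha/\max\{t,|v|\}^\alpha\big),\qquad f(0)+\int_0^\infty f(t)\,dt=O(\theta^{1/\alpha}).
$$
Uniformly over convex sets $S$, the number of lattice points of $S$ within distance $t$ of $v$ is $\lambda_b\,\mathrm{area}\{z\in S:|z|\le t\}+O(t+1)$. Integrating against $-df(t)$ yields
$$
\sum_{z\in S\cap\mathbb L\setminus\{0\}}w_u(z)=\lambda_b\int_Sf(|z|)\,dz+O(\theta^{1/\alpha}).\tag{2}
$$
Taking $S=\mathbb R^2$ and using $\int_0^\infty\log(1+s^{-\alpha/2})\,ds=\pi/\sin(2\pi/\alpha)$ gives (1).

The discs in (b) and (c) contain an open disc $S$ of diameter $\rho$ with $0$ on its boundary. For $t\le\sqrt\rho$, the circle $|z|=t$ meets $S$ in an arc of length $2t\arccos(t/\rho)\ge\pi t-\pi$. Moreover $\int_{\sqrt\rho}^\infty tf(t)\,dt=O(1)$. By (2), the weights in $S$ sum to at least $\frac12\log(1/p_u)-\log H$. These weights are all present in (b) and all absent in (c). ∎

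By (1), both $H$ and $J$ are $p^{-o(1)}$ as $\theta\to\infty$.

### B. Busy Period of a Congested Disc

Define the workload
$$
Y_x=\sum_u\frac p{p_u}Q_{x,u}\le Q_x .
$$
Its mean background input per slot is $p\xi/\xi_{\rm fb}$. Suppose that $\xi>\xi_{\rm fb}$, and define $\eta>0$ by $p\xi/\xi_{\rm fb}=p+2\eta$.

By Lemma 2(a), there is $d\ge1$ such that $\mathbf P_s\le(1+\eta/p)p_u$ when all BSs within distance $d$ of $x$ are active. In that case, background input minus output of $Y_x$ has conditional mean at least $\eta$. In the situation of Lemma 2(b), this mean is at least $-V$, where $V=H\sqrt p$. Put
$$
\kappa=\frac{\eta}{2d(\eta+V)},\qquad S_r=e^{\kappa(r-\rho)}-1.
$$
The number $\kappa$ does not depend on $B$, $\varepsilon$ or $\nu$. If $\xi\ge3\xi_{\rm fb}$, then $\eta\ge\max\{p,\xi/3\}$ and we can take $d=C\theta^{1/(\alpha-2)}$, so
$$
\kappa\ge J^{-1}\min\{1,\xi/\sqrt p\}.\tag{3}
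$$

**Lemma 3.** Let $\xi>\xi_{\rm fb}$. Suppose that at a stopping time, relabeled $0$, we have $Y_x\ge r$ for all $|x-x_0|\le r$. Then, with conditional probability at least $1-\zeta_r$,
$$
Q_{x_0}(t)>\eta t/4\qquad\text{for all }0\le t\le S_r .
$$
Here $\zeta_r\to0$ as $r\to\infty$, uniformly in the past and in $\varepsilon$.

*Proof.* Take $x_0=0$ and $r>\eta+\rho$. Let $M_x(t)$ be the martingale part of the cumulative background input minus output of $Y_x$. Its increments are bounded by $NB+1$. By Azuma's inequality and a union bound, the event
$$
M_x(t)>-r/2-\eta t/4\qquad\text{for all }t\ge0,\ |x|\le r
$$
has probability at least $1-C'r^2e^{-c'r}$. We work on this event.

Let $R(t)=r-\kappa^{-1}\log(1+t)$, so that $R(t)\ge\rho$ for $t\le S_r$. We show by induction on $t\le S_r$ that $Y_x(t)>\eta t/4$ whenever $|x|\le R(t)$.

Fix such an $x$. In each slot $s<t$, the disc of radius $R(s)$ is fully active and contains $x$. The drift of $Y_x$ is therefore at least $-V$, and it is at least $\eta$ unless $R(s)-d<R(t)$. This last inequality implies $t-s<\kappa d(1+t)$. Since hot spots only add packets,
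$$
Y_x(t)\ge r+\eta t-(\eta+V)\kappa d(1+t)+M_x(t)=r+\frac{\eta(t-1)}2+M_x(t)>\frac{\eta t}4 .\qquad∎
$$

A congested disc can also form without a hot spot.

**Lemma 4.** Let $r$ be large and $n\ge1$. From any state, with probability at least $\exp(-C'r^2n)$, every user of every BS within distance $r$ of $x_0$ has at least $n$ packets after $n+1$ slots.

*Proof.* Require that all these users receive a batch in each slot, and that all transmissions in the disc fail in the last $n$ slots. In those slots, each BS of the disc has another active BS at bounded distance. Its failure probability is thus bounded below. ∎

### C. Instability of Queues

**Theorem 1.**

(a) If $\xi>\xi_{\rm fb}$ and $\gamma<\kappa$, the network is unstable for every $\varepsilon>0$. In particular, this holds for every $\xi>\xi_{\rm fb}$ when $\gamma=0$.

(b) If $\xi>J\sqrt p$, the network is unstable for every $\varepsilon\ge0$.

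*Proof.* (a) Let $r$ be large and $t>S_r+1$. Consider the first hot spot of radius $r$ and center $x$ whose packets join during $[t-S_r,\,t-S_r/2]$. Applying Lemma 3 at that time gives
$$
\mathbb P\{Q_x(t)>\eta S_r/8\}\ge(1-\zeta_r)\big(1-e^{-\varepsilon\nu_rS_r/3}\big).\tag{4}
$$
Since $\gamma<\kappa$, we have $\nu_rS_r\to\infty$ along a sequence of radii. Along it, the right side tends to one and $S_r\to\infty$.

(b) Fix a large closed disc centered at $x_0$, of radius at least $\rho$, and a user $u$ with $p_u=p$. While the disc is fully active, each $Q_{x,u}$ in it has drift at least $\xi-H\sqrt p>0$. By Azuma's inequality there is an $n$ such that, started from at least $n$ packets each, these queues never empty and tend to infinity with probability at least $1/2$.

By Lemma 4, the conditional probability of $Q_{x_0}\to\infty$ given the past is therefore bounded below at all times. Lévy's zero–one law shows that this event has probability one. ∎

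### D. Stability of Queues

**Theorem 2.** The network is stable for all sufficiently small $\varepsilon\ge0$ in each of the following cases:

(a) $\xi<\xi_{\rm fb}$;

(b) $\xi\le\sqrt p/J$ and $\gamma>J\,(N\xi-p)^+/\sqrt p$.

Part (a) is the classical dominant-system bound. Neither condition involves $B$.

*Proof of (a).* For small $\varepsilon$, choose $h<p$ larger than the mean of the total input $A(j)$ to $Y_x$ in slot $j$. Let $O(j)$ be the output of $Y_x$ if $x$ is active, and $p$ otherwise. Its conditional mean is at least $p$. Going back to the last idle slot,
$$
Y_x(t)\le p+\max_{s\le t}\sum_{j=s}^{t-1}(A(j)-h)+\max_{s\le t}\sum_{j=s}^{t-1}(h-O(j)).
$$
The first maximum has bounded mean, because the supremum of a random walk with negative drift and finite variance is integrable [15]. The second has bounded mean by Azuma's inequality. Finally $Q_x\le Y_x/p$. ∎

*Proof of (b).* We reduce the network to local rules on $\mathbb Z^2$ and then renormalize.

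**Step 1: Blocks.** For $y\in\mathbb Z^2$, let $K_y$ be the set of BSs in the open disc of radius $2\rho$ centered at $\rho y$. These sets cover $\mathbb L$, and $|K_y|\le n_0:=\lceil C\rho^2\rceil$. Let $\delta$ be a small absolute constant, fixed in Step 4.

A *round* consists of $\tau=\lceil\mu^{-1}\log(n_0/\delta)\rceil$ slots, and a *frame* of $2B$ rounds. A round is *lucky* for $y$ if each $x\in K_y$ has $U_x(t)\le\mu$ in some slot of it. This fails with probability at most $\delta$. The site $y$ is *quiet* in a frame if no packet arrives at $K_y$ and at least $B$ rounds are lucky.

Since $\xi\le\sqrt p/J$, the mean number of batches reaching $K_y$ in a frame is at most
$$
2\tau n_0N\xi\le\delta.\tag{5}
$$
By Markov's inequality, when $\varepsilon=0$ a site is quiet with probability at least $1-3\delta$.

From now on, time is counted in frames. Let $Z_y(n)=\lceil B^{-1}\sum_{x\in K_y}Q_x\rceil$ at the start of frame $n$. Two rules hold pathwise.

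*Service rule.* If nearest neighbors $y,y'$ are both quiet in frame $n$ and $Z_{y'}(n)=0$, then $Z_{y'}(n+1)=0$ and $Z_y(n+1)\le(Z_y(n)-1)^+$.

Indeed, $K_{y'}$ stays empty, so no BS at distance less than $\rho$ from $\rho y$ is active. At the start of a lucky round, take an active BS of $K_y$ nearest to $\rho y$, if there is one. It satisfies Lemma 2(c) as long as it is active, so it delivers a packet in that round. Hence $K_y$ loses $B$ packets or empties during the frame.

*Growth rule.* For an interval $W$ of frames, let $G_x(W)$ be the maximum, over slots $s\le t$ in $W$, of
$$
(\text{packets arriving at $x$ in slots }s,\dots,t)-\#\{s<j\le t:U_x(j)\le p\}.
$$
Put $\Gamma_y(W)=\lceil B^{-1}\sum_{x\in K_y}G_x(W)\rceil$. Then $Z_y$ exceeds its initial value by at most $\Gamma_y(W)$ throughout $W$, including within frames and at the end of $W$.

This follows from $\mathbf P_s\ge p$, by taking $s$ to be the last idle slot of $x$, or the first slot of $W$ if there is none.

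Quietness and $\Gamma$ depend only on the arrivals and the $U_x(t)$, not on the queues or the scheduler.

**Step 2: Scales.** Let $M=10^4$, $m=5M$ and $L_k=M^k$. Let $1=g_0\ge g_1\ge\dots>0$ be a sequence, chosen in Step 4. Set $T_0=1$, $b_0=0$, $\sigma_k=\frac12+2^{-k-1}$ and
$$
\Lambda_k=\big\lceil4L_{k+1}e^{4g_kL_{k+1}}\big\rceil,\quad\Theta_k=(3\Lambda_k)^m,\quad T_{k+1}=\Theta_k^3T_k,\quad b_{k+1}=4m\Theta_kT_k .
$$
Then $b_k\le T_k$. For $k\ge1$ we have $3\Lambda_k\le(3\Lambda_{k-1})^M$ and $T_k\ge(12L_k)^{3m}$. Hence
$$
T_{k+1}\le T_k^{M+1},\qquad(L_{k+1}+2)^2\le T_k\qquad(k\ge1).\tag{6}
$$

A *$k$-square* $D$ is any translate of $\{1,\dots,L_k\}^2$ in $\mathbb Z^2$, and $D^+$ is $D$ together with its nearest neighbors. A *$k$-window* is an interval $[jT_k,(j+1)T_k)$. A *$k$-box* is a pair $(D,W)$ of a $k$-square and a $k$-window. Two $k$-boxes are *separated* if their windows differ or their squares are more than $10L_k$ apart. Distances between squares are in the maximum norm.

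*Goodness* is a property of the driving randomness. A $0$-box $(D,W)$ is good if all sites of $D^+$ are quiet in $W$. A $(k+1)$-box $(D,W)$ is good if both of the following hold:

- (G1) $\Gamma_y(W')\le g_kT_k$ for all $y\in D^+$ and all $k$-windows $W'\subset W$.
- (G2) It does not contain $m$ pairwise separated bad $k$-boxes.

*Cleanliness* is a property of the queues. A $0$-square $\{y\}$ is clean if $Z_y=0$. A $(k+1)$-square is clean if $Z\le b_{k+1}$ on it and it contains $m$ clean $k$-squares pairwise more than $21L_k$ apart.

Every $(k+1)$-square contains $2m$ such widely spaced $k$-squares that avoid its boundary sites: use a $400\times400$ array with spacing $23L_k$. In particular, all squares are clean at time $0$.

**Step 3: Clean squares persist and spread.** We prove the following statement by induction on $k$.

$(\mathrm P_k)$ *If $(D,W)$ is a good $k$-box and $D$ is clean at the start of $W$, then at the end of $W$:*

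1. *$D$ is clean;*
2. *$Z_y(\mathrm{end})\le\max\{Z_y(\mathrm{start})-\sigma_kT_k,\ b_k\}$ for all $y\in D^+$;*
3. *every unit translate of $D$ on which $Z\le b_k$ is clean.*

The service rule gives $(\mathrm P_0)$. Assume $(\mathrm P_k)$ and fix a $(k+1)$-square $D$. In this step the state is observed at multiples of $T_k$.

Call $D$ *clear* when all $k$-squares in it are clean. Call a $k$-window *calm* if the inequalities (G1) hold for it and all $k$-boxes with that window and with square in $D$ are good. By $(\mathrm P_k)$, clean $k$-squares in $D$ stay clean through calm windows.

*Spreading claim.* Suppose that at time $n$ the square $D$ contains a clean $k$-square and $Z\le b$ on $D$. If all $k$-windows starting in $[n,n+\Lambda_k(b+T_k))$ are calm, then $D$ becomes clear within $\Lambda_k(b+T_k)$ frames.

To prove this, set $t_0=0$ and
$$
t_{j+1}=t_j+T_k\max\{1,\lceil2(b+g_kt_j)/T_k\rceil\}\le(1+2g_k)t_j+2b+T_k .
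$$
We show that at time $n+t_j$ all $k$-squares of $D$ within $j$ unit translations of the given one are clean.

Let $D'\subset D$ be a unit translate of such a square $D''$, so that $D'\subset(D'')^+$. At time $n+t_j$ we have $Z\le b+g_kt_j$ on $D$. Property 2 for $D''$, with $\sigma_k\ge1/2$, gives $Z\le b_k$ on $D'$ at time $n+t_{j+1}$. By property 3, $D'$ is then clean.

It suffices to reach $j=2L_{k+1}$. For this $j$ we have $t_j\le j(2b+T_k)e^{2g_kj}\le\Lambda_k(b+T_k)$, which proves the claim.

Now let $(D,W)$ be a good $(k+1)$-box, with $D$ clean at the start. A maximal separated family of bad $k$-boxes in it has at most $m-1$ members. Every bad $k$-box shares its window with a member and lies within distance $10L_k$ of that member. This has two consequences:

- At most $m-1$ of the $k$-windows in $W$ are not calm.
- Among $k$-squares of $D$ that are pairwise more than $21L_k$ apart, at most $m-1$ ever belong to a bad $k$-box during $W$.

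In particular, one of the $m$ initially clean $k$-squares stays clean throughout $W$.

*Recovery claim.* If $Z\le b$ on $D$ at some time in $W$, then $D$ becomes clear within $\Theta_k(b+T_k)$ frames, unless $W$ ends first.

Put $\beta=b+T_k$ and apply the spreading claim. If a window that is not calm interrupts it, restart at the end of that window. An attempt lasts at most $2\Lambda_k\beta$ frames, and by (G1) the next attempt can use $3\Lambda_k\beta$ in place of $\beta$. There are at most $m$ attempts. Their total length is at most $\sum_{i<m}2\Lambda_k(3\Lambda_k)^i\beta\le\Theta_k\beta$, which proves the claim.

Call a $k$-window *regular* if it is calm and $D$ is clear at its start. Then $D$ is also clear at its end. The first clear time occurs within $\Theta_k(b_{k+1}+T_k)$ frames.

After that time, every irregular window lies in a stretch that begins with a non-calm window, entered while $D$ is clear, and lasts until $D$ is next clear or $W$ ends. At the end of the first window of a stretch, $Z\le b_k+T_k\le2T_k$ on $D$. So each stretch lasts at most $4\Theta_kT_k$ frames, and there are at most $m-1$ stretches.

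Let $I'$ be the total length of these stretches, and $I$ the total irregular time. We obtain
$$
b_k+I'\le b_{k+1},\qquad I\le9m\Theta_k^2T_k\le2^{-k-3}T_{k+1}.\tag{7}
$$

Let $y\in D^+$. A regular window takes $Z_y$ to at most $\max\{Z_y-\sigma_kT_k,b_k\}$. An irregular one increases it by at most $T_k$. There are two cases.

- If $Z_y\le b_k$ at the end of some regular window, then $Z_y\le b_k+I'\le b_{k+1}$ at the end of $W$.
- Otherwise $Z_y$ decreases over $W$ by at least $\sigma_k(T_{k+1}-I)-I\ge\sigma_{k+1}T_{k+1}$.

This proves property 2. By (7) a regular window exists, so every $y\in D$ falls in the first case.

Finally, take the $2m$ interior $k$-squares from Step 2. All of them are clean at the first clear time. At least $m$ never belong to a bad box, and these are clean at the end of $W$. They lie in $D$ and in each unit translate of $D$. Properties 1 and 3 follow, and $(\mathrm P_{k+1})$ is proved.

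**Step 4: Bad boxes are rare.** Let $\pi_k$ be the supremum, over $k$-boxes, of the probability of being bad. We show that for small $\varepsilon$,
$$
\pi_k\le T_k^{-3M}\qquad(k\ge1).\tag{8}
$$

At level $k\ge1$, call a hot spot *large* if its radius exceeds $\rho L_k$. Let $e_k$ be the supremum, over $(k+1)$-boxes $(D,W)$, of the probability that (G1) fails or that a large hot spot reaches some $K_y$ with $y\in D^+$ during $W$.

Deleting hot spots cannot turn a good box into a bad one. After the large ones are deleted, separated $k$-boxes depend on disjoint sets of independent variables. By (6), a $(k+1)$-box contains at most $T_k^{M+1}$ $k$-boxes, and (G1) consists of at most $T_k^{M+1}$ inequalities. Therefore
$$
\pi_{k+1}\le e_k+\big(T_k^{M+1}\pi_k\big)^m .
$$
If (8) holds at level $k$, the last term is at most $T_k^{-5M(2M-1)}\le\frac12T_{k+1}^{-3M}$. It remains to prove (8) for $k=1$, together with
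$$
e_k\le\tfrac12T_{k+1}^{-3M}\qquad(k\ge1).\tag{9}
$$

*Choice of $\delta$.* Since $g_0=1$, the number $T_1$ is an absolute constant. A $1$-box is good if all sites of $D^+$ are quiet throughout its window. Fix $\delta$ so that $3\delta(M+2)^2T_1\le\frac12T_1^{-3M}$. Hot spots reach a fixed box with probability $O(\varepsilon)$, so (8) holds for $k=1$ and small $\varepsilon$.

*Choice of $g_k$.* Put $g_*=2\tau n_0(N\xi-p)^+$, which is less than one by (5), and put $C_*=13mM(3M+1)$. The hypothesis on $\gamma$ gives $C_*g_*<\rho\gamma$. Choose $g\in(g_*,1)$ with $C_*g<\rho\gamma$. Set $g_k=1$ for $k<k_1$ and $g_k=g$ for $k\ge k_1$, where $k_1\ge1$ is fixed next.

*Condition (G1) for $k\ge k_1$.* Choose $h$ with $(N\xi-p)^+<h<g/(2\tau n_0)$. The packets arriving at $x$ in slot $j$, minus $\mathbf 1\{U_x(j)\le p\}$, form an i.i.d. sequence in $j$. These variables have an exponential moment because $\gamma>0$. Their mean is below $h$ for all $\varepsilon$ up to some $\varepsilon_0>0$.

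Chernoff's bound and a union bound over subintervals give, for a window $W'$ of $T$ frames,
$$
\mathbb P\{G_x(W')>2B\tau hT\}\le C'e^{-c'T},
$$
uniformly in $\varepsilon\le\varepsilon_0$. If this event occurs for no $x\in K_y$, then $\Gamma_y(W')\le2\tau n_0hT+1$, which is at most $gT$ for large $T$.

We have $T_k\ge M^k$ whatever $k_1$ is. By (6), we can therefore fix $k_1$ so that (G1) fails with probability at most $\frac14T_{k+1}^{-3M}$ for every $k\ge k_1$.

*Condition (G1) for $1\le k<k_1$.* Without hot spots, failure requires more than $T_k$ batches at some $K_y$ in one $k$-window. By (5) and Chernoff's bound, this has probability at most $T_k^{M+1}e^{-T_k/2}\le\frac18T_{k+1}^{-3M}$. Here we used (6) and $T_k\ge(12M)^{3m}$. Hot spots add $O(\varepsilon)$ at each of these finitely many levels, so the bound $\frac14T_{k+1}^{-3M}$ holds for small $\varepsilon$.

*Large hot spots.* The definition of $T_k$ gives
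$$
\limsup_{k\to\infty}L_k^{-1}\log T_{k+1}\le13mMg .
$$
Choose $\gamma'<\gamma$ with $C_*g<\rho\gamma'$. Then $\sup_kT_{k+1}^{3M+1}e^{-\gamma'\rho L_k}<\infty$. The mean number of large hot spots reaching a $(k+1)$-box is at most
$$
\varepsilon C'T_{k+1}\sum_{r>\rho L_k}r^2\nu_r\le\varepsilon C'T_{k+1}e^{-\gamma'\rho L_k}.
$$
For small $\varepsilon$, this is at most $\frac14T_{k+1}^{-3M}$ for all $k$ at once. Thus (9) holds, and so does (8).

**Step 5: Bounded backlog.** Fix a site $y$, a frame $n$, and nested $k$-squares $D_k\ni y$. Put
$$
n_k=\max\{0,\ T_k(\lfloor n/T_k\rfloor-1)\},
$$
so that $n-2T_k<n_k\le n$. Let $F_k$ be the event that all $k$-windows in $[n_{k+1},n_{k+1}+2T_{k+1})$ are calm for $D_{k+1}$. For $k\ge1$, (8) gives
$$
\mathbb P(F_k^c)\le2T_k^{M+1}\pi_k+2\pi_{k+1}\le4T_k^{1-2M}.
$$

Suppose that $F_j$ holds for all $j\ge k$. We show by downward induction that $D_j$ is clean at time $n_j$ for all $j\ge k$. For large $j$ this holds because $n_j=0$. For the induction step there are two cases.

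- If $n_{j+1}=0$, then $D_j$ is clean at time $0$ and stays clean through the calm windows.
- If $n_{j+1}>0$, then $n_j-n_{j+1}\ge T_{j+1}-2T_j\ge\Lambda_j(b_{j+1}+T_j)$. By the spreading claim, $D_{j+1}$ is clear at time $n_j$.

The growth rule and (G1) now bound the backlog of $K_y$ during frame $n$ by $B(b_k+2T_k)\le3BT_k$. Hence, for every BS $x$, slot $t$ and $k\ge1$,
$$
\mathbb P\{Q_x(t)>3BT_k\}\le8T_k^{1-2M}.
$$
By (6), $\mathbb E\,Q_x(t)\le3BT_1+24B\sum_{k\ge1}T_k^{2-M}<\infty$. ∎

### E. Critical Arrival Rate

Combining the two theorems gives the main result.

**Theorem 3.** The following hold for every $\theta\ge1$, every $B$ and every scheduler of Section II.

(a) If $\gamma=0$, then $\xi_c=\xi_{\rm fb}$.

(b) With $\bar\gamma=\min\{1,\gamma\}$,
$$
\frac1N\max\Big\{p,\ \frac{\bar\gamma\sqrt p}{J}\Big\}\le\xi_c\le3p+J^2\bar\gamma\sqrt p .
$$
Thus $\xi_c=p^{o(1)}(p+\bar\gamma\sqrt p)$ as $\theta\to\infty$, uniformly in $\nu$, $B$ and the scheduler.

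(c) Suppose that $p_1=\dots=p_N$ and that $\theta$ exceeds a constant depending only on $\mathbb L$, $\alpha$ and $(v_u)$. Then $\xi_c>\xi_{\rm fb}$ if and only if the hot-spot radius has an exponential moment.

*Proof.* Part (a) follows from Theorems 1(a) and 2(a). The lower bound in (b) follows from the two parts of Theorem 2.

For the upper bound, let $\xi>3p+J^2\bar\gamma\sqrt p$. If $\gamma\ge1/J$, then Theorem 1(b) applies. Otherwise (3) gives $\kappa>\gamma$, and Theorem 1(a) applies.

In (c) we have $\xi_{\rm fb}=p/N$, which is below $\sqrt p/J$ for large $\theta$ by (1). If $\gamma>0$, every $\xi$ slightly above $p/N$ satisfies Theorem 2(b). The converse is (a). ∎

*Remark 1.* The equality in (c) holds for $N=1$, and whenever the offsets $v_u$ are equivalent under symmetries of the lattice. It corresponds to the common success probability used in the delay analysis of [1].

### F. Tail of the Backlog

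The Geo/Geo/1 description in [1] has geometric tails. Above the full-buffer rate the true network never does, even when it is stable.

**Theorem 4.** Let $\xi>\xi_{\rm fb}$. For every $\varepsilon\ge0$ and all large $q$,
$$
\liminf_{t\to\infty}\mathbb P\{Q_x(t)>q\}\ge\exp(-C'\log^3q).
$$
If $\varepsilon>0$ and $\gamma<\infty$, then $\mathbb E\,Q_x(t)^\beta\to\infty$ for every $\beta>\max\{0,\gamma/\kappa-1\}$.

*Proof.* Choose an integer $r=O(\log q)$ with $\eta\lfloor S_r\rfloor/4\ge q$. By Lemma 4 with $n=r$, the hypothesis of Lemma 3 holds at time $t-\lfloor S_r\rfloor$ with probability at least $\exp(-C'r^3)$. This gives the first bound.

By (4), $\liminf_t\mathbb E\,Q_x(t)^\beta\ge c\,S_r^\beta\min\{1,\varepsilon\nu_rS_r\}$ for all large $r$, with $c>0$ independent of $r$. The right side is unbounded in $r$ when $\beta>0$ and $(\beta+1)\kappa>\gamma$. ∎

## V. Examples

### A. Variance and Stability

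Let $\theta$ be large and $\xi=p^{3/4}$. With $\varepsilon=0$, Theorem 2(b) gives stability for every $B$, although the variance in Lemma 1 grows without bound in $B$.

Now take $B=1$ and $\nu_r\propto e^{-\sqrt r}$. All moments of the arrivals are finite, and every joint moment tends to its Bernoulli value as $\varepsilon\to0$. Nevertheless, every BS is unstable for every $\varepsilon>0$.

### B. Hot Spots of Bounded Size

Let $\xi>\xi_{\rm fb}$, let all hot spots have radius $R$, and put $\varepsilon=e^{-\kappa R/2}$. They add only $O(R^3e^{-\kappa R/2})$ to the mean rate.

By (4), at large times each BS is idle with probability at most some $\zeta'_R$, where $\zeta'_R\to0$ as $R\to\infty$. The mean drift of $Y_x$ is then at least $\eta-(\eta+1)n(d)\zeta'_R$, which is positive for large $R$. So $\mathbb E\,Q_x(t)$ grows linearly. The small intensity required in Theorem 2(b) is therefore essential.

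### C. Static Non-Uniformity

The collapse in Theorem 1 needs every cell to carry traffic. A permanent gap in the traffic protects its surroundings against all temporal statistics.

**Proposition 1.** Suppose that the BSs in some open disc of radius $\rho$ have no users. Let the other arrivals be jointly stationary and ergodic in time, independent of the fading, with mean at most $\lambda$ per user. If $x$ is within distance $L\ge\rho$ of the center of the disc and $\lambda<\sqrt p/(JL)$, then $(Q_x(t))_{t\ge0}$ is tight.

*Proof.* Let $K$ be the set of BSs within distance $\rho$ of the segment from the center to $x$. Then $|K|\le C\rho L$. If some BS of $K$ is active, slide the empty disc along the segment until its closure first meets an active BS. By Lemma 2(c), that BS succeeds with probability at least $\mu$.

The backlog of $K$ is thus dominated by a single queue with i.i.d. Bernoulli($\mu$) service and input rate at most $N|K|\lambda<\mu$. A queue with stationary ergodic input and service and negative drift is tight [16]. ∎

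This agrees with the observation in [1] that static non-uniformity can help. It also indicates that Theorem 1 should not be expected verbatim for Poisson users, since they always leave such gaps.

## VI. Conclusion

For lattice downlinks with rare hot spots, we identified the exponential decay rate $\gamma$ of the hot-spot radius as the statistic that governs stability. When $\gamma=0$, the full-buffer criterion is exact for every $\theta\ge1$. At large SIR thresholds the critical rate rises from about $p$ to about $\sqrt p$ as $\gamma$ increases, and these bounds do not depend on the batch size of the independent traffic.

The exact critical rate for $\gamma>0$ at moderate thresholds remains open, as does the quantitative effect of hot spots in Poisson deployments.

## References

[1] G. Wang, Y. Zhong, R. Li, X. Ge, T. Q. S. Quek, and G. Mao, "Effect of spatial and temporal traffic statistics on the performance of wireless networks," arXiv:1804.06754.

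[2] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, 1988.

[3] W. Szpankowski, "Stability conditions for some distributed systems: Buffered random access systems," *Adv. Appl. Probab.*, 1994.

[4] S. Borst, M. Jonckheere, and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," arXiv:1001.1560.

[5] Y. Zhong, M. Haenggi, T. Q. S. Quek, and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, 2016.

[6] H. H. Yang and T. Q. S. Quek, "SIR coverage analysis in cellular networks with temporal traffic: A stochastic geometry approach," arXiv:1801.09888.

[7] A. Sankararaman, F. Baccelli, and S. Foss, "Interference queueing networks on grids," *Ann. Appl. Probab.*, 2019.

[8] F. Baccelli and S. Foss, "Poisson hail on a hot ground," *J. Appl. Probab.*, 2011.

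[9] S. Foss, T. Konstantopoulos, and T. Mountford, "Power law condition for stability of Poisson hail," arXiv:1410.0911.

[10] F. Baccelli, K. Feng, and S. Foss, "Poisson hail on a wireless ground," arXiv:2501.10712.

[11] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

[12] G. H. Fredrickson and H. C. Andersen, "Kinetic Ising model of the glass transition," *Phys. Rev. Lett.*, 1984.

[13] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, 1986.

[14] M. Bramson and L. Gray, "A useful renormalization argument," in *Random Walks, Brownian Motion, and Interacting Particle Systems*, Birkhäuser, 1991.

[15] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Math. Statist.*, 1956.

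[16] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.
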